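# Dynamic prediction intervals for survival times beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction intervals for survival times are calibrated on subjects followed from the landmark onwards. When the disease outlasts the follow-up, their upper endpoints are infinite or unreliable. We determine what can be predicted beyond the length of follow-up when no model is assumed for the longitudinal covariates. We work in discrete time, with independent delayed entry and censoring of unknown distribution. We prove that an interval has coverage $1-\alpha$ under every law compatible with the data if and only if it extends to a sequence of later predictions whose expected total *retraction* is at most $\alpha$. Retraction can be estimated from short records of different subjects. This yields a procedure with finite-sample coverage under every law, whose expected length converges to the smallest value that any valid procedure can attain. With continuous covariates, a Markov assumption does not lower this value. For steady-state populations, we construct valid intervals over an unbounded horizon from two visits per subject, and find the threshold that governs whether upper endpoints can be finite.

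**Keywords:** conformal prediction; dynamic prediction; survival analysis; longitudinal data; insufficient follow-up; partial identification.

## 1 Introduction

A patient with early signs of a slowly progressing disease wants to know when it will become manifest. A prediction interval (PI) for the survival time answers this question, and longitudinal covariates allow the answer to be updated at each landmark time. However, the disease may take twenty years to develop, while study participants are followed for five.

The usual remedy is to fit a model to the short records and extrapolate it (Donohue et al., 2014; Delaigle and Hall, 2016; Brookmeyer and Abdalla, 2018). The resulting PIs depend on assumptions about long-range dependence that short records cannot check. Section 4 gives an example in which a Markov model fits the observed data perfectly and its PIs have coverage close to zero.

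Conformal prediction protects against a wrong working model (Vovk et al., 2005). Candès et al. (2023) and Gui et al. (2024) obtained lower prediction bounds when all censoring times are recorded. Sesia and Svetnik (2025) treated general right-censoring, and Qin et al. (2025) constructed two-sided PIs. Wang et al. (2026) and Carvisiglia et al. (2026) introduced dynamic versions with longitudinal covariates. The guarantees of both dynamic methods hold asymptotically or up to error terms, and both require every event time to be observable with probability bounded away from zero. Mao (2026) likewise restricts prediction to a horizon supported by follow-up.

This restriction matters. In the simulations of Carvisiglia et al. (2026), upper bounds of nominal level 0.90 have coverage as low as 0.40. In their dementia application, between 75% and 84% of the upper endpoints of their method are infinite. To our knowledge, no distribution-free method uses longitudinal covariates to place an endpoint beyond the length of follow-up.

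We show that dynamic prediction itself makes this possible. Suppose that a PI wrongly excludes the true event time. Then some later update must readmit that time, or the event must occur while it is still excluded. Either happens between two consecutive visits, so its frequency can be measured on short records.

We make three contributions. First, we turn this observation into an algorithm with finite-sample coverage for any working model (Theorem 1). Second, we prove that it accounts for *all* valid PIs, and that the algorithm can attain the shortest possible limiting length under every law (Theorems 2–4). This is our main result. Third, we treat steady-state populations, where the horizon is unbounded, and determine when finite upper endpoints are possible (Theorem 5).

Several tools come from earlier work. Joining overlapping marginals goes back to Vorob'ev (1962), and dual bounds under such constraints to Rüschendorf (1991); see also Embrechts and Puccetti (2010). Our calibration combines the synthetic cohort of a life table with conformal e-prediction (Vovk, 2025) and an immortal particle, as in conditional particle filters (Andrieu et al., 2010). The result on Markov models uses a resampling argument of the kind in Barber (2020). Other debts are noted where they arise.

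Section 2 presents the method, Section 3 the theoretical results and Section 4 an example. Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Problem setup and data structure

Time is recorded on a grid, on a scale shared by all subjects, such as age. We place the landmark at time 0 and fix a horizon $H$. A subject who is event-free at the landmark has event time $T\in\mathcal T=\{1,\dots,H+1\}$, where $H+1$ means "later than $H$".

At each time $a<T$ the subject has a summary $Z_a$ in a standard Borel space $\mathcal Z$. It may contain baseline covariates, recent measurements, or random effects predicted from them. We set $Z_a=\dagger$ for $a\ge T$. The law $P$ of the path $(Z_0,\dots,Z_H)$ is arbitrary, and $S(a)=P(T>a)$.

Each subject has an entry time $E$ and a censoring time $C$, with $0\le E<C\le H$ and unknown joint law $G$. The subject is enrolled if $T>E$. We then observe $E$, $T^*=\min(T,C)$ and $(Z_E,\dots,Z_{T^*})$. The data are $n$ independent records of enrolled subjects.

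**Assumption 1.** Before selection by enrolment, $(E,C)$ is independent of the path.

**Assumption 2.** $G(E\le a<C)>0$ for $a=0,\dots,H-1$.

These are the usual conditions for a life table with delayed entry (Tsai et al., 1987), with independence extended to the covariates. Each age must be observed in some subjects, but $C-E$ may always be much smaller than $H$. In that case $Z_0$ and a late event are never seen in the same person.

Fix $\alpha\in(0,1)$. A possibly randomized procedure $\widehat C$ is *valid* if, for every $P$ and an independent new path drawn from $P$,
$$
\Pr\{T_{n+1}\in\widehat C(Z_{n+1,0})\}\ge1-\alpha. \tag{1}
$$

The longest history that can be observed together with the step from $a$ to $a+1$ starts at
$$
e(a)=\min\{e:G(E\le e,\ C>a)>0\}.
$$
This function is nondecreasing and $0\le e(a)\le a$. For $a<H$, define
$$
M_a=(Z_{e(a)},\dots,Z_a),\qquad W_a=(M_a,Z_{a+1}),\qquad Q_a=P(W_a\in\cdot\,,\ T>a).
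$$
The segment $W_a$ is observed on the risk set $\mathcal R_a=\{i:E_i\le e(a),\ T_i^*>a\}$, and it determines $M_{a+1}$.

Let $\mathcal P$ be the set of path laws with the same $Q_0,\dots,Q_{H-1}$ as $P$. We call them *compatible*. By Lemma 1, they are exactly the laws that generate the same data as $P$ under $G$.

### 2.2 Working dynamic prediction model

A *dynamic score* is a family of measurable functions
$$
s_a(M_a,t)\in[0,b],\qquad 0\le a<H,\quad a<t\le H+1,
$$
where $b>0$ and we put $s_H=0$. A large value means that the prediction made at time $a$ regards $t$ as implausible. The score may come from any working model, for instance by extrapolating Penalized Regression Calibration fits (Signorelli et al., 2021).

On $\{T>a\}$, the *retraction* at step $a$ is
$$
y_a(W_a)=
\begin{cases}
s_a(M_a,a+1), & T=a+1,\\[2pt]
\max_{t>a+1}\{s_a(M_a,t)-s_{a+1}(M_{a+1},t)\}_+, & T>a+1.
\end{cases}
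$$
The expected total retraction is
$$
\rho(s)=\sum_{a<H}\int y_a\,dQ_a .
$$
For example, let $s_a$ indicate that $t$ lies outside the PI issued at time $a$. Then $y_a=1$ if the event occurs at an excluded time, or if the next PI readmits an excluded future time.

Taking $t=T$ in each maximum and telescoping gives $s_0(Z_0,T)\le\sum_{a<\min(T,H)}y_a(W_a)$ on every path. Therefore
$$
\mathbb E_{P'}\,s_0(Z_0,T)\le\rho(s)\qquad\text{for all }P'\in\mathcal P. \tag{2}
$$

Fix a family $\mathcal I$ of subsets of $\mathcal T$ that contains $\mathcal T$, such as all intervals or all one-sided intervals. A *rule* $\pi(I\mid z)$ gives the probability of reporting $I\in\mathcal I$ when $Z_0=z$. Its exclusion probability is $c_\pi(z,t)=\sum_{I\not\ni t}\pi(I\mid z)$.

### 2.3 Conformal dynamic prediction algorithm

Algorithm 1 assembles synthetic subjects from pieces of different records. Their paths need not resemble real paths. They are used only to estimate $\rho(s)$, which is additive over steps. We call $a$ a *revision step* unless $y_a$ vanishes on all segments with $Z_{a+1}\neq\dagger$.

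> **Algorithm 1: Conformal dynamic prediction beyond follow-up**
>
> **Step 1.** Split the records into a training and a calibration fold. Use the training fold to choose a nondecreasing function $e$ with $0\le e(a)\le a$, a dynamic score $s$ with bound $b$, and an integer $N\ge1$.
>
> **Step 2.** Create synthetic subjects $j=0,\dots,N$, all active, with totals $Y_j=0$.
>
> **Step 3.** For $a=0,\dots,H-1$, match the active synthetic subjects to distinct, unretired calibration subjects in $\mathcal R_a$, in order of their indices.
> - If $j\ge1$ is matched to $i$, add $y_a(W_{ia})$ to $Y_j$, and deactivate $j$ if $T_i=a+1$.
> - If $j=0$ is matched to $i$, add $y_a(W_{ia})$ if $T_i>a+1$, and add $b$ otherwise. Subject 0 always stays active.
> - If an active $j$ is unmatched, add $b$ and keep it active.
> - If $a$ is a revision step, retire the calibration subjects just matched.
>
> **Step 4.** Compute $\widehat\rho=(b+Y_0+\dots+Y_N)/(N+1)$.
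>
> **Step 5.** Return $\widehat C(z)=\{t:s_0(z,t)\le\widehat\rho/\alpha\}$. Alternatively, if Step 1 specified a rule $\pi$ with $s_0=c_\pi$, draw $\widehat C(z)$ from $\pi(\cdot\mid z)$ with probability $\min(1,\alpha/\widehat\rho)$, and return $\mathcal T$ otherwise.

**Theorem 1 (Finite-sample coverage).** *Under Assumption 1, both versions of Algorithm 1 satisfy (1) for every $n$, $P$ and $G$. Moreover, if $p=P(T\ge H)>0$, then conditionally on the training fold,*
$$
\mathbb E\big[\widehat\rho\;\mathbb 1\{\text{no active subject is ever unmatched}\}\big]
\le\rho(s)+\frac{\rho(s)/p+b\{2+\log(1/p)\}}{N+1}.
$$

The excess over $\rho(s)$ is thus of order $1/N$, with a constant that does not otherwise depend on the number of steps.

### 2.4 Evaluation metrics

Let $\lambda:\mathcal I\to[0,\infty)$ measure the size of a set. We call it length, but it may also be the upper endpoint, or the indicator that the set contains $H+1$. The expected length of a rule is $\bar\lambda(\pi)=\mathbb E\sum_I\pi(I\mid Z_0)\lambda(I)$, which is the same under all compatible laws.

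An oracle that knows the full path law $P'$ attains
$$
L_\alpha(P')=\min\{\bar\lambda(\pi):\mathbb E_{P'}c_\pi(Z_0,T)\le\alpha\}.
$$
Our benchmark is the largest oracle length over compatible laws,
$$
L_\alpha^*=\sup_{P'\in\mathcal P}L_\alpha(P').
$$

## 3 Theoretical results

Scenarios A and B use Assumptions 1 and 2. Scenario C replaces them with a steady-state condition.

### 3.1 Scenario A: delayed entry with general scores

Inequality (2) resembles a union bound, but for the best continuation of $s_0$ it is sharp.

**Theorem 2 (Characterization of valid intervals).** *For every measurable $c:\mathcal Z\times\mathcal T\to[0,b]$,*
$$
\max_{P'\in\mathcal P}\mathbb E_{P'}c(Z_0,T)=\min\{\rho(s):s_0=c\}.
$$
*In particular, a rule $\pi$ has coverage at least $1-\alpha$ under every compatible law if and only if $c_\pi$ extends to a $[0,1]$-valued dynamic score with $\rho(s)\le\alpha$.*

The theorem suggests training the working model to minimize length subject to a retraction constraint. One implementation is as follows. Use half of the records for training, and set
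$$
b=1,\qquad N=\lfloor\sqrt n\rfloor,\qquad \widehat e(a)=\min\big(\{a\}\cup\{E_i:T_i^*>a\}\big),
$$
where $i$ ranges over the training fold. Use $\widehat e$ in place of $e$. Let $\widehat S(a)$ be the product over $k<a$ of the fraction of the training risk set $\mathcal R_k$ with $T_i>k+1$. Let $\widehat Q_a$ be $\widehat S(a)$ times the empirical law of $W_a$ on $\mathcal R_a$. Empty risk sets contribute zero.

Fix successively finer finite partitions of $\mathcal Z$ that generate its $\sigma$-field, with at most $\max(1,\log n)$ cells at sample size $n$. Among pairs $(\pi,s)$ that depend on the summaries only through their cells, minimize the expected length under $\widehat Q_0$ subject to
$$
s_0=c_\pi,\qquad\sum_{a<H}\int y_a\,d\widehat Q_a\le\alpha. \tag{3}
$$
This is a linear program. It is feasible because one may always report $\mathcal T$, with $s=0$.

**Theorem 3 (Shortest valid intervals).** *For every $P$ and $G$, the following hold.*

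*(a) $L_\alpha^*=\min\{\bar\lambda(\pi):s_0=c_\pi,\ \rho(s)\le\alpha\}$.*

*(b) Every valid procedure has expected length at least $L_\alpha^*$, at every sample size.*

*(c) The second version of Algorithm 1, trained by (3), is valid at every sample size, and its expected length converges to $L_\alpha^*$.*

*(d) Suppose that $P(Z_a=z)=0$ for all $a$ and all $z\in\mathcal Z$. Then (b) also holds for procedures that satisfy (1) only when $(Z_a)$ is a Markov chain.*

Part (d) shows that, without further restrictions on its transition kernels, a Markov model gives no shorter PIs than no model at all.

When all subjects enter at the landmark, $e=0$ and $\mathcal P=\{P\}$. This is the discrete-time version of the design of Carvisiglia et al. (2026), with $H$ the end of follow-up. There, part (c) gives finite-sample coverage together with the limiting length of the oracle.

### 3.2 Scenario B: delayed entry with point forecasts

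Suppose that the working model gives a forecast $v_a(M_a)\in[1,H+1]$ of the event time. Put $V_a=v_a(M_a)$ for $a<\min(T,H)$, and $V_a=T$ otherwise. The expected total revision
$$
\Delta(v)=\sum_{a<H}\mathbb E|V_{a+1}-V_a|
$$
depends only on the $Q_a$. The score $s_a=|t-v_a|$ has $\rho(s)\le\Delta(v)$, and Algorithm 1 returns the interval $v_0(z)\pm\widehat\rho/\alpha$. The next result shows that scalar forecasts suffice to bound absolute error sharply.

**Theorem 4 (Forecast error equals minimal revision).** *For every measurable $f:\mathcal Z\to[1,H+1]$,*
$$
\max_{P'\in\mathcal P}\mathbb E_{P'}|T-f(Z_0)|=\min\{\Delta(v):v_0=f\}.
$$
*The maximum is attained by a mixture of at most two classes, within each of which $(M_a)$ is a Markov chain. An optimal forecast is never revised downwards in one class and never upwards in the other.*

The worst case is therefore a familiar one: an unobserved division into slow and fast progressors. On finite state spaces, the identity is related to locking theorems for flows in Eulerian networks (Ibaraki et al., 1998).

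### 3.3 Scenario C: steady state with an unbounded horizon

Sometimes no common time scale is available. Let time now run from each subject's own landmark, with the length of follow-up as the unit. The path is $(Z_0,Z_1,\dots)$, and $T\in\{1,2,\dots,\infty\}$. We observe only $n$ independent copies of $(Z_0,Z_1)$.

**Assumption 3.** For every measurable set $A$ of paths,
$$
P\{(Z_1,Z_2,\dots)\in A,\ T>1\}\le P\{(Z_0,Z_1,\dots)\in A\}.
$$

This holds for a cross-section of a population in steady state, a standard model for prevalent cohorts (Keiding, 1991). The survivors of one cross-section, together with the new cases, then form another cross-section of the same size and law.

Let $v:\mathcal Z\to[0,b]$ be any forecast of the remaining time, fitted on separate data, and put $v(\dagger)=0$. Its observed decrements are $D_i=v(Z_{i0})-v(Z_{i1})$. For $1\le k\le n$, define
$$
\widehat r^{+}=\frac{b+\text{sum of the }k-1\text{ largest }D_i}{k},\qquad
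\widehat r^{-}=\frac{-b+\text{sum of the }k-1\text{ smallest }D_i}{k}.
$$
The endpoints are $\widehat L(z)=v(z)/\widehat r^{+}$ and $\widehat U(z)=v(z)/\widehat r^{-}$. We set $\widehat L=0$ if $\widehat r^+\le0$, and $\widehat U=\infty$ if $\widehat r^-\le0$. Thus the usual conformal quantile is replaced by a tail average, or superquantile (Rockafellar and Uryasev, 2000).

Whether $\widehat U$ can be finite depends on the hinge risk
$$
\kappa=\inf_v\mathbb E\{1-v(Z_0)+v(Z_1)\}_+,
$$
where the infimum is over bounded measurable $v\ge0$ with $v(\dagger)=0$.

**Theorem 5 (Intervals from two visits).** *Under Assumption 3, the following hold.*

*(a) Each of $\Pr\{T_{n+1}<\widehat L(Z_{n+1,0})\}$ and $\Pr\{T_{n+1}>\widehat U(Z_{n+1,0})\}$ is at most $k/(n+1)$.*

*(b) $\kappa$ is the maximum of $P'(T=\infty)$ over laws $P'$ that satisfy Assumption 3 and give $(Z_0,Z_1)$ the same law as $P$.*

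*(c) If $\kappa>\alpha$, every upper bound that is valid under Assumption 3 is infinite with probability at least $\kappa-\alpha$, for every $n$. Conversely, there is a single valid procedure which, whenever $\kappa<\alpha$, gives finite upper endpoints for all $z$ with probability tending to one.*

With baseline covariates only, $Z_1=Z_0$ on $\{T>1\}$, and so $\kappa=P(T>1)$. Finite endpoints for everyone then require a fraction $1-\alpha$ of subjects to have the event during follow-up. By contrast, a bounded marker that worsens by at least a fixed amount per period has $\kappa=0$, however rare the event is during follow-up. Longitudinal covariates can therefore give finite PIs where baseline covariates cannot.

On a finite graph, the duality behind (b) is that between ranking loss and Eulerian subgraphs in Gupte et al. (2011).

## 4 Application to a model of disease progression

### 4.1 Data and modelling

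We consider a marker that follows a reflected random walk for $K$ periods and then determines the event time. Let $K=qm$ for positive integers $q$ and $m$, let $J\ge2K$, and let $H=K+J$.

Take $X_0$ uniform on the cycle $\{1,\dots,2J\}$. Put $X_a=X_0+\epsilon_1+\dots+\epsilon_a$ modulo $2J$, where the $\epsilon_j$ are independent fair signs. With $\phi(x)=\min(x,2J+1-x)$, define
$$
T=K+\phi(X_K),\qquad Z_a=\phi(X_{\min(a,K)})\quad(a<T).
$$
Entry is uniform on $\{0,\dots,H-m\}$, and $C=E+m$. The family $\mathcal I$ consists of all intervals, and $\lambda$ counts their points.

### 4.2 Results

**Proposition 1.** *In this model,*
$$
(1-\alpha)\frac K{\sqrt m}-\frac{2K}m\ \le\ L_\alpha^*\ \le\ 1+\frac{2K}{\alpha\sqrt m}.
$$
*The model-based interval $K+Z_0\pm\sqrt{K/\alpha}$ has coverage at least $1-\alpha$ under $P$, but at most $3/\sqrt m+2\sqrt{m/(\alpha K)}$ under some compatible law.*

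A PI that ignores the marker needs length $(1-\alpha)J$, because $T$ is uniform on $J$ values. For $1\ll m\ll K\ll J$, the shortest valid length has order $K/\sqrt m$. It lies well below the covariate-free order $J$ and well above the model-based order $\sqrt K$. Longer follow-up closes the remaining gap, whereas a larger sample does not.

## 5 Conclusions

Under independent entry and censoring, a long-range PI can be justified exactly when it extends to dynamic predictions that are seldom retracted. Calibrating retraction gives finite-sample coverage, and training under a retraction constraint gives the shortest possible limiting length. Applied to $c_\pi$ and $1-c_\pi$, Theorem 2 also gives sharp bounds on the coverage of any proposed PI. This identifies the target of the coverage diagnostics requested by Carvisiglia et al. (2026).

The results have limitations. Time is discrete, and coverage is marginal over the landmark population. Assumption 1 excludes cohort effects, and also the history-dependent censoring allowed by Wang et al. (2026). The partitions in (3) establish optimality, but high-dimensional applications would need a smoother class of scores, to which Theorem 1 applies unchanged. Theorem 5 leaves open the boundary case $\kappa=\alpha$. We have not evaluated the methods numerically.

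---

# Supplementary Material

We use the following form of the minimax theorem of Sion (1958). Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\Lambda(x,y)$ is affine and continuous in each argument, then $\max_x\inf_y\Lambda=\inf_y\max_x\Lambda$. Below, $X$ is always a bounded, closed, convex subset of a finite product of $L^2$ spaces, with the weak topology.

## S1 Compatible laws

**Lemma 1.** *The pairs $(P',G)$ and $(P,G)$ generate the same law of a record if and only if $P'\in\mathcal P$.*

*Proof.* If $S(a)>0$, the law of $W_a$ given membership of $\mathcal R_a$ is $Q_a/S(a)$, and it determines $S(a+1)/S(a)$. By induction, the law of a record determines every $Q_a$.

Conversely, let $(e_0,c_0)$ be in the support of $G$. Then $e(a)\le e_0$ for $a<c_0$. For $e_0\le a<c_0$, the law of $(Z_{e_0},\dots,Z_{a+1})$ on $\{T=a+1\}$ is therefore determined by $Q_a$. The law of $(Z_{e_0},\dots,Z_{c_0})$ on $\{T>c_0\}$ is determined by $Q_{c_0-1}$. Summing over these events, averaging over $G$ and normalizing gives the law of a record. ∎

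Call finite measures $F_0,\dots,F_{H-1}$ on the segment spaces a *flow* if, for $0<a<H$, the distribution of $M_a$ under $F_{a-1}$ restricted to $\{Z_a\ne\dagger\}$ equals its distribution under $F_a$. The family $(Q_a)$ is a flow.

**Lemma 2.** *For every flow $F$ there is a finite measure $P^F$ on paths with $P^F(W_a\in\cdot\,,T>a)=F_a$ for all $a$, under which $(M_a)$ is Markov.*

*Proof.* Start from the $Z_0$-marginal of $F_0$. While $Z_a\ne\dagger$, draw $Z_{a+1}$ from its regular conditional distribution given $M_a$ under $F_a$. If $M_a$ has the $F_a$-marginal on $\{T>a\}$, then $W_a$ has distribution $F_a$ there. By the flow condition, $M_{a+1}$ then has the $F_{a+1}$-marginal on $\{T>a+1\}$. The claim follows by induction. ∎

## S2 Finite-sample coverage

Condition on the training fold. In this section, $e$ is the function chosen in Step 1. Inequality (2) for $P'=P$ holds for any such choice.

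Let $\nu_a$ be the law of $(\mathbb 1\{T>a+1\},y_a(W_a))$ given $T>a$. If $S(a)=0$, let it be the point mass at $(1,0)$. Define $\xi_{ja}=(A_{ja},y_{ja})$ as this pair for the subject matched to $j$ at step $a$. If $j$ is inactive or unmatched, draw $\xi_{ja}$ independently from $\nu_a$.

**Lemma 3.** *The variables $\xi_{ja}$ are independent, and $\xi_{ja}\sim\nu_a$.*

*Proof.* Condition on all $(E_i,C_i)$. The calibration paths are then independent, with laws $P(\cdot\mid T>E_i)$. Reveal a subject's entire path when the subject has the event or is retired. Let $\mathcal G_a$ contain everything revealed before step $a$, together with the earlier auxiliary draws.

We claim that, given $\mathcal G_a$, the unrevealed paths are independent with laws $P(\cdot\mid T>\max(a,E_i))$. This holds at $a=0$. The matching at step $a$ is $\mathcal G_a$-measurable. For each unrevealed subject separately, step $a$ discloses either the whole path, or only whether $T_i=a+1$ and the path if so. Which of these applies is $\mathcal G_a$-measurable. The claim therefore passes to $a+1$.

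Subjects matched at step $a$ are distinct and unrevealed, and have $E_i\le a$. Hence $(\xi_{ja})_j$ are independent with law $\nu_a$, given $\mathcal G_a$. They are also $\mathcal G_{a+1}$-measurable, because a matched subject who remains unrevealed has survived a non-revision step and contributes $(1,0)$. This proves independence across steps. ∎

For a row $\xi=(A_a,y_a)_{a<H}$ with law $\bigotimes_a\nu_a$, put
$$
\Phi(\xi)=\sum_a y_a\prod_{k<a}A_k,\qquad
\Phi^+(\xi)=b+\sum_a\{A_ay_a+b(1-A_a)\}.
$$
Then $\mathbb E\Phi=\rho$, where $\rho=\rho(s)$.

**Lemma 4.** *For every $x\ge0$, with $0/0=0$,*
$$
\mathbb E\frac{\rho}{x+\Phi^+(\xi)}\le\mathbb E\frac{\Phi(\xi)}{x+\Phi(\xi)}.
$$

*Proof.* Let $\rho_a=\mathbb E(y_a\prod_{k<a}A_k)$. For each $a$ with $\rho_a>0$, construct $\xi^{(a)}$ from $\xi$ as follows:

- For $k<a$, keep $\xi_k$ if $A_k=1$, and otherwise redraw it from $\nu_k(\cdot\mid A=1)$.
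- Redraw coordinate $a$ from $\nu_a$ reweighted in proportion to $y$.
- Keep the coordinates $k>a$.

By independence of the coordinates, the law of $\xi^{(a)}$ has density $y_a\prod_{k<a}A_k/\rho_a$ with respect to that of $\xi$. Coordinate $a$ contributes at most $b$ to $\Phi(\xi^{(a)})$. Any other coordinate $k$ contributes at most $A_ky_k+b(1-A_k)$. Thus $\Phi(\xi^{(a)})\le\Phi^+(\xi)$, and
$$
\mathbb E\frac{\Phi(\xi)}{x+\Phi(\xi)}
=\sum_{a:\rho_a>0}\mathbb E\frac{\rho_a}{x+\Phi(\xi^{(a)})}
\ge\mathbb E\frac{\rho}{x+\Phi^+(\xi)}.\qquad∎
$$

**Proof of Theorem 1.** If $A_{jk}=1$ for all $k<a$, then $j$ is active at step $a$ and is charged at least $y_{ja}$. Hence $Y_j\ge\Phi(\xi_j)$ for $j\ge1$. Similarly $b+Y_0\ge\Phi^+(\xi_0)$. Both are equalities if no active subject is unmatched.

By Lemma 3 the rows are independent and identically distributed. Lemma 4, with $x=\sum_{j\ge1}\Phi(\xi_j)$, and symmetry give
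$$
\mathbb E\frac{\rho}{\widehat\rho}\le(N+1)\,\mathbb E\frac{\Phi(\xi_0)}{\sum_{j=0}^N\Phi(\xi_j)}\le1 .
$$
Given the data and $Z_{n+1,0}=z$, either version of Step 5 excludes $t$ with probability at most $\alpha s_0(z,t)/\widehat\rho$. By (2), the miscoverage is at most $\alpha\,\mathbb E(\rho/\widehat\rho)\le\alpha$.

For the second claim, the expectation in question is at most $(N\rho+\mathbb E\Phi^+)/(N+1)$. Since $S(a)\ge p$ for $a<H$, we have $\sum_a\mathbb Ey_a\le\rho/p$. The hazards $h_a=1-\mathbb EA_a$ satisfy $\prod_{a<H-1}(1-h_a)=p$, so $\sum_ah_a\le1+\log(1/p)$. Therefore $\mathbb E\Phi^+\le\rho/p+b\{2+\log(1/p)\}$. ∎

## S3 Duality

**Proof of Theorem 2.** The inequality "$\le$" is (2). We prove the reverse inequality and the attainment of both extrema.

*Labelling the segments.* A label $t$ is *consistent* with $W_a$ if $Z_{a+1}=\dagger$ and $t=a+1$, or if $Z_{a+1}\neq\dagger$ and $t>a+1$. Let $g_a(W_a,\cdot)$ be a probability vector on the consistent labels. The families $g=(g_a)$ form a convex, weakly compact set in a product of the spaces $L^2(Q_a)$.

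Let $\varphi_0=c$ and $\varphi_H=0$. For $0<a<H$, let $\varphi_a(M_a,t)$ range over bounded measurable real functions, with the supremum norm. Define
$$
d_a(W_a,t)=\varphi_a(M_a,t)-\mathbb 1\{Z_{a+1}\ne\dagger\}\,\varphi_{a+1}(M_{a+1},t),
$$
$$
\Lambda(g,\varphi)=\sum_a\int\sum_tg_a(\cdot,t)\,d_a(\cdot,t)\,dQ_a .
$$
By the minimax theorem, $\max_g\inf_\varphi\Lambda=\inf_\varphi\max_g\Lambda$. Call this value $\gamma$.

*The value is at least the minimal retraction.* For fixed $\varphi$,
$$
\max_g\Lambda=\sum_a\int\max_{t\text{ consistent}}d_a(\cdot,t)\,dQ_a .
$$
For $0<a<H$, subtract $\min_{t>a}\varphi_a(M_a,t)$ from $\varphi_a$. Because $(Q_a)$ is a flow, the changes in terms $a-1$ and $a$ cancel.

Now every $\varphi_a$ is nonnegative, and $\varphi_{a+1}(M_{a+1},\cdot)$ vanishes at some $t>a+1$. Each maximum is therefore nonnegative and equals the retraction of $\varphi$. Truncating to $s_a=\min(\varphi_a,b)$ does not increase any retraction and keeps $s_0=c$. Hence $\gamma\ge\inf\{\rho(s):s_0=c\}\ge0$.

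*The value is attained by a compatible law.* Take a maximizing $g$. Put $F_a^t=g_a(\cdot,t)Q_a$ for $a<t$, and $F_a^t=0$ for $a\ge t$. Rearranging,
$$
\Lambda=\sum_t\int c(Z_0,t)\,dF_0^t+\sum_{0<a<H}\sum_{t>a}\left\{\int\varphi_a(M_a,t)\,dF_a^t-\int\varphi_a(M_a,t)\,dF^t_{a-1}\right\}.
$$
The infimum over $\varphi$ is finite, so each bracket vanishes for all $\varphi$. Thus each $F^t$ is a flow. By consistency of the labels, the measure $P^{F^t}$ of Lemma 2 is concentrated on $\{T=t\}$. Since $\sum_tF_a^t=Q_a$, the law $P'=\sum_tP^{F^t}$ belongs to $\mathcal P$, and $\mathbb E_{P'}c=\gamma$.

Finally, the scores with $s_0=c$ form a weakly compact set. The function $\rho$ is convex and norm-continuous, hence weakly lower semicontinuous, so its minimum is attained. ∎

**Proof of Theorem 4.** The triangle inequality gives "$\le$". The minimum of $\Delta$ is attained by weak compactness, as above. It is unchanged if $v_1,\dots,v_{H-1}$ range over all bounded functions, because clipping to $[1,H+1]$ does not increase $\Delta$.

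For measurable $\sigma_a(W_a)\in[-1,1]$, put
$$
\Lambda(\sigma,v)=\sum_a\int\sigma_a\,(V_{a+1}-V_a)\,dQ_a .
$$
Then $\max_\sigma\Lambda=\Delta(v)$. By the minimax theorem, some $\sigma$ satisfies $\inf_v\Lambda(\sigma,v)=\min\Delta$. This infimum is finite, so the terms involving each $v_a$ with $0<a<H$ cancel. In other words, the signed measures $\sigma_aQ_a$ satisfy the flow equations.

Hence $F_a^\pm=(1\pm\sigma_a)Q_a/2$ are flows. Let $P^\pm$ be the corresponding Markov measures from Lemma 2. Then $P'=P^++P^-$ belongs to $\mathcal P$, and telescoping gives
$$
\min\Delta=\int\{T-f(Z_0)\}\,dP^+-\int\{T-f(Z_0)\}\,dP^-\le\mathbb E_{P'}|T-f(Z_0)|.
$$
This proves the identity. For an optimal $v$, the left side also equals $\int\sum_a|V_{a+1}-V_a|\,d(P^++P^-)$. Every increment must therefore be nonnegative under $P^+$ and nonpositive under $P^-$. ∎

## S4 Optimal length

**Proof of Theorem 3.**

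(a) If $s_0=c_\pi$ and $\rho(s)\le\alpha$, then by (2) the rule $\pi$ is feasible for every compatible oracle. Thus $\bar\lambda(\pi)\ge L_\alpha^*$.

Conversely, the rules with $\bar\lambda(\pi)\le L_\alpha^*$ form a convex, weakly compact set $\Pi$. For each $P'\in\mathcal P$, it contains a rule with $\mathbb E_{P'}c_\pi\le\alpha$. The map $(\pi,P')\mapsto\mathbb E_{P'}c_\pi$ is affine in each argument, weakly continuous in $\pi$, and continuous in $P'$ for total variation. The minimax theorem, applied to its negative, gives one $\pi\in\Pi$ with $\sup_{P'}\mathbb E_{P'}c_\pi\le\alpha$. Theorem 2 supplies the score.

(b) Let $\pi(I\mid z)=\Pr\{\widehat C(z)=I\}$, averaging over the data and any randomization. By Lemma 1, this rule is the same under every $P'\in\mathcal P$. Validity makes it feasible for each of their oracles, so $\bar\lambda(\pi)\ge L_\alpha^*$.

(c) Validity is Theorem 1. By (b), it remains to bound the limiting length from above.

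*Estimation error.* Suppose that $S(a)>0$. With probability tending to one, $\widehat e(a)=e(a)$ and the risk sets at $a$ in both folds have size of order $n$. Given its membership, the training risk set provides independent segments with law $Q_a/S(a)$. They fall in at most $(1+\log n)^{H+1}$ cells. By the Cauchy–Schwarz inequality, the $\ell^1$ error of the cell frequencies is $O_p\{(\log n)^{(H+1)/2}n^{-1/2}\}$. The same order holds for the error of $\widehat S(a)$.

If $S(a)=0$, an earlier step has hazard one, and $\widehat Q_a=Q_a=0$ with probability tending to one. Hence the objective and the constraint in (3) differ from $\bar\lambda$ and $\rho$ by $o_p(1)$, uniformly over the candidates.

*Approximation error.* Take an optimal pair from (a), and fix $\eta\in(0,1)$. Mix it, with weight $\eta$, with the pair that reports $\mathcal T$ and has $s=0$. The mixture has $\rho\le(1-\eta)\alpha$ and length at most $L_\alpha^*+\eta\lambda(\mathcal T)$.

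Replace each $\pi(I\mid\cdot)$ and $s_a(\cdot,t)$ by its cell averages under the relevant marginal of $Q_a$. This preserves $s_0=c_\pi$. By martingale convergence, the averages converge in $L^1$ as the partition is refined, and $\bar\lambda$ and $\rho$ are continuous in $L^1$. So some fixed partition supports a pair with $\rho<\alpha$ and length at most $L_\alpha^*+\eta\lambda(\mathcal T)+\eta$. That pair is feasible in (3) with probability tending to one. As $\eta$ is arbitrary, the solution of (3) satisfies
$$
\bar\lambda(\widehat\pi)\le L_\alpha^*+o_p(1),\qquad\rho(\widehat s)\le\alpha+o_p(1).
$$

*Calibration error.* With probability tending to one, every calibration risk set with $S(a)>0$ has at least $H(N+1)$ members. Then no active $j\ge1$ is unmatched, because all of them are deactivated before any step with $S(a)=0$. On this event, $Y_j=\Phi(\xi_j)$ for $j\ge1$.

Given the training fold, the $\Phi(\xi_j)$ are independent, lie in $[0,H]$, and have mean $\rho(\widehat s)$. Also $Y_0\le H$. Hence $\widehat\rho=\rho(\widehat s)+o_p(1)$, and $\min(1,\alpha/\widehat\rho)\to1$ in probability. Since $\lambda$ is bounded, the expected length is at most $L_\alpha^*+o(1)$.

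(d) Fix $P'\in\mathcal P$. Each $Z_a$ has the same law under $P'$ as under $P$. Let $P_B$ be the empirical law of $B$ independent paths from $P'$. Almost surely, no two of these paths share a value in $\mathcal Z$ at the same time. Under $P_B$, a value $Z_a\ne\dagger$ thus determines the whole path, so $P_B$ is a Markov law.

For paths $\omega_1,\dots,\omega_{n+1}$, draw independent pairs $(E_i,C_i)$ from $G$. Let $\psi(\omega_1,\dots,\omega_{n+1})$ be the probability that the first $n$ paths are enrolled and that the resulting set misses the event time of $\omega_{n+1}$. Let $w(\omega)=G\{E<T(\omega)\}$. Inequality (1) under $P_B$ states that
$$
\int\Big\{\psi-\alpha\prod_{i\le n}w(\omega_i)\Big\}\,dP_B^{\otimes(n+1)}\le0 .
$$
Take expectations and let $B\to\infty$. The integrand is bounded, and the $n+1$ resampled indices are distinct with probability tending to one. The same inequality therefore holds under $P'$. So (1) holds throughout $\mathcal P$, which is all that the proof of (b) uses. ∎

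## S5 Steady-state populations

Let $\theta$ be the shift on paths. For a bounded measurable path function $f$, define
$$
f^*=\sup_{1\le m\le T,\ m<\infty}\ \frac1m\sum_{j=0}^{m-1}f\circ\theta^j .
$$
The first lemma is a consequence of Hopf's maximal ergodic theorem. We include the argument of Garsia (1965).

**Lemma 5.** *Under Assumption 3, for all $c<r$,*
$$
(r-c)\,P(f^*>r)\le\mathbb E(f-c)_+ .
$$

*Proof.* Put $\mathsf Kg=\mathbb 1\{T>1\}\,g\circ\theta$. Assumption 3 gives $\mathbb E\mathsf Kg\le\mathbb Eg$ for $g\ge0$. Let $h=f-r$ and $g_m=\max_{0\le i\le m}\sum_{j<i}\mathsf K^jh$, which is nonnegative. On $\{g_m>0\}$ we have $g_m\le h+\mathsf Kg_m$. Hence
$$
\mathbb E(h;\,g_m>0)\ge\mathbb Eg_m-\mathbb E\mathsf Kg_m\ge0 .
$$
The events $\{g_m>0\}$ increase to $\{f^*>r\}$, so $\mathbb E(f-r;\,f^*>r)\ge0$. Therefore $(r-c)P(f^*>r)\le\mathbb E(f-c;\,f^*>r)\le\mathbb E(f-c)_+$. ∎

**Lemma 6.** *Let $f\le b$, and let $\widehat r$ be the average of $b$ and the $k-1$ largest of $n$ independent copies of $f$. For an independent path, $\Pr(f^*>\widehat r)\le k/(n+1)$.*

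*Proof.* Represent the copies as $\chi(U_i)$, with $\chi$ nonincreasing and the $U_i$ independent uniforms. Condition on the $k$th smallest uniform, $U_{(k)}=u$, and put $c=\chi(u)$. The $k-1$ smaller uniforms, in random order, are independent and uniform on $(0,u)$.

The corresponding excesses $X_1,\dots,X_{k-1}$ over $c$ are thus independent and identically distributed in $[0,b-c]$. Their mean $\mu=u^{-1}\int_0^u(\chi-c)$ satisfies $\mathbb E(f-c)_+=u\mu$, and
$$
\widehat r-c=\frac{b-c+X_1+\dots+X_{k-1}}k .
$$
If $\mu=0$, Lemma 5 gives $f^*\le c\le\widehat r$ almost surely. Otherwise $b>c$. Let $X_k$ be a further independent copy of the excess. By Lemma 5, the conditional probability that $f^*>\widehat r$ is at most
$$
u\,\mathbb E\frac{k\mu}{b-c+\sum_{j<k}X_j}
=u\,\mathbb E\frac{kX_k}{b-c+\sum_{j<k}X_j}
\le u\,\mathbb E\frac{kX_k}{\sum_{j\le k}X_j}\le u,
$$
with $0/0=0$. Finally, $\mathbb EU_{(k)}=k/(n+1)$. ∎

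**Proof of Theorem 5.** Write $D=v(Z_0)-v(Z_1)$. Its average over the first $m\le T$ steps is $\{v(Z_0)-v(Z_m)\}/m$.

(a) If $T<\widehat L$, then $T$ is finite, and the average over $T$ steps is $v(Z_0)/T>\widehat r^+$. If $T>\widehat U$, there is a finite $m\le T$ with $m>\widehat U$. The average over $m$ steps is then at most $v(Z_0)/m<\widehat r^-$. Apply Lemma 6 to $D$ and to $-D$.

(b) On $\{T=\infty\}$ the averages of $D$ tend to zero, so $(1-D)^*\ge1$. Lemma 5, with $c=0$ and $r\uparrow1$, gives $P'(T=\infty)\le\mathbb E(1-D)_+$. Hence $P'(T=\infty)\le\kappa$.

For attainment, let $Q$ be the law of $(Z_0,Z_1)$. By the minimax theorem,
$$
\kappa=\max_{0\le g\le1}\ \inf_{v}\int g\,(1-D)\,dQ .
$$
Let $F=gQ$ for a maximizer $g$. The infimum is finite, so $\int D\,dF\le0$ for every bounded $v\ge0$. Thus the first marginal of $F$ is at most its second marginal restricted to $\mathcal Z$. Comparing total masses shows that the two are equal and that $F(Z_1=\dagger)=0$. It follows that $F$ has mass $\kappa$.

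By Assumption 3, the second marginal of $Q$ on $\mathcal Z$ is at most its first. The same then holds for both $F$ and $Q-F$. For each of these measures, run the Markov chain that starts from its first marginal, with its conditional law of $Z_1$ given $Z_0$ as kernel and with $\dagger$ absorbing. Each resulting path measure satisfies the inequality in Assumption 3. The chain built from $F$ is stationary and never reaches $\dagger$. The sum of the two measures is the required $P'$.

(c) Under this $P'$, validity implies $\Pr(\widehat U=\infty)\ge\kappa-\alpha$. The left side depends only on $Q$, so the bound also holds under $P$.

For the converse, split the sample in half. On the first half, minimize the empirical mean of $(1-D)_+$ over functions with values in $[0,\log n]$ that are constant on the cells of Section 3.1. The $\ell^1$ error of the cell frequencies is $O_p(n^{-1/2}\log n)$, so the empirical risks converge uniformly. Cell averages approximate any bounded $v$ in $L^1$ of the law of $Z_0$, which dominates that of $Z_1$ on $\mathcal Z$. The risk of the fitted function therefore tends to $\kappa$ in probability.

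Calibrate on the remaining $n'$ pairs, with $b=\log n$ and $k=\lfloor\alpha(n'+1)\rfloor$, returning $\infty$ if $k=0$. This is valid by (a). By Chebyshev's inequality,
$$
1-\widehat r^-\le\frac{1+b+\sum_i(1-D_i)_+}{k}=\frac\kappa\alpha+o_p(1).
$$
If $\kappa<\alpha$, then $\widehat r^->0$ with probability tending to one. ∎

## S6 The progression model

**Proof of Proposition 1.** Here $e(a)=\max(0,a+1-m)$.

*Upper bound.* Take $V_a=K+Z_{m\lfloor a/m\rfloor}$ for $a\le K$, and $V_a=K+Z_a=T$ for $K<a<T$. These are functions of $M_a$. There are $q$ revisions. Since $\phi$ is 1-Lipschitz on the cycle, each has mean absolute size at most $\sqrt m$. Hence $\mathbb E_{P'}|T-V_0|\le K/\sqrt m$ throughout $\mathcal P$. By Markov's inequality, the interval $V_0\pm K/(\alpha\sqrt m)$ is feasible for every compatible oracle.

*Lower bound.* Define $P'$ by drawing $\epsilon_1,\dots,\epsilon_m$ independently and repeating them with period $m$. Any $m$ consecutive signs are still independent and fair, and each $X_a$ is uniform and independent of all the signs. The vector $(X_{\min(j,K)})_{e(a)\le j\le a+1}$ therefore has the same law as under $P$. It determines both $W_a$ and the event $\{T>a\}$, so $P'\in\mathcal P$.

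Under $P'$, we have $X_K=X_0+q(\epsilon_1+\dots+\epsilon_m)$. Given $X_0$, its possible values are at least $2q$ apart on the cycle, and each has probability at most $m^{-1/2}$. An interval of $\lambda$ event times corresponds to at most two arcs of at most $\lambda$ points each. Its conditional coverage is therefore at most
$$
\frac{2+\lambda/q}{\sqrt m}. \tag{4}
$$
Averaging (4) shows that coverage $1-\alpha$ requires expected length at least $q\{(1-\alpha)\sqrt m-2\}$.

*Model-based interval.* Under $P$, we have $|T-K-Z_0|\le|\epsilon_1+\dots+\epsilon_K|$, so Chebyshev's inequality gives coverage at least $1-\alpha$. Under $P'$, apply (4) with $\lambda\le1+2\sqrt{K/\alpha}$. ∎
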